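# Instance-Wise Time–Accuracy Tradeoffs for Noisy Low-Rank Tensor Recovery via Seeded State Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a given low-rank tensor be recovered from noisy measurements in a given running time? We answer this question with a finite-dimensional formula that holds for every core tensor, with no incoherence, eigengap or signal-strength condition. The formula runs the state evolution of approximate message passing as if each $p$-dimensional factor had been observed at signal-to-noise ratio $\sqrt{D/p}$. We prove that an algorithm with running time $p^{O(D)}$ attains the resulting error without such side information, and that no polynomial estimator of degree $D$ does better. The bounds match up to a change of the noise level by a factor polynomial in the rank and $\log p$. They cover tensor decomposition and, above the spectral sample size, tensor-on-tensor regression. For order-$d$ CP tensors they show that coherence helps. Once one component exceeds the usual threshold $p^{d/4}$, components with coherence $\eta\ge p^{-1/4}$ to it have threshold $\sqrt p/\eta^{d-2}$.

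## 1 Introduction

Low-rank tensors are a standard model for multiway data. The CP model writes a tensor $\mathcal T\in\mathbb R^{p_1\times\cdots\times p_d}$ of order $d\ge3$ as
$$\mathcal T=\sum_{j=1}^r\lambda_j\,u_{1,j}\otimes\cdots\otimes u_{d,j},\tag{1}$$
with unit factors, weights $\lambda_1\ge\cdots\ge\lambda_r>0$, and coherence $\eta=\max_l\max_{i\ne j}|\langle u_{l,i},u_{l,j}\rangle|$. The data are noisy linear measurements $\mathcal Y=\mathcal A(\mathcal T)+\mathcal E$.

Xu and Han [1] show that Riemannian methods on the Segre manifold refine a good initial estimate to the statistical error. Their analysis needs $\eta^{d-2}$ to be small. For decomposition with mode dimension $p$ and noise level $\sigma$, their spectral initialization also needs every weight to be at least of order $\sigma p^{d/4}$, far above the statistical scale $\sigma\sqrt p$. This requirement is believed to be unavoidable for the hardest tensors. It does not say which parts of a particular tensor can be recovered efficiently, or what more running time would achieve.

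We make three contributions.

1. We define a **risk formula** $\mathsf R_D$ through a monotone recursion on $d$ matrices of size $r\times r$. The computational budget $D$ enters only through a seed of size $\sqrt{D/p}$.
2. We prove **matching algorithmic and low-degree bounds** in terms of $\mathsf R_D$, for every core and for budgets from polynomial to exponential time. The algorithm needs no initialization and only an upper bound on the rank.
3. We determine the **effect of coherence** on the CP recovery threshold up to constants. The factor $\eta^{d-2}$, which limits the analysis of [1], turns out to be the gain that a strong component passes to a weak one.

### 1.1 Related Work

For one spike, the threshold $p^{d/4}$ goes back to [5]. Time $p^{O(D)}$ lowers it by a factor $D^{(d-2)/4}$, up to logarithms [6, 7, 8], and low-degree estimation lower bounds appear in [15, 16]. For higher rank, the standard guarantees impose the $p^{d/4}$ condition on the smallest singular value or eigengap [2, 3], and the hardness result of [2] concerns the worst tensor in a class. Luo and Zhang [4] study the corresponding gap in regression.

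State evolution for spiked tensors appears in [5, 9], and for general cores in [10]. It describes message passing, which needs an informative start to reach the thresholds considered here. That one recovered direction can unlock another is known as the staircase effect [11, 12]. The closest instance is due to Tabanelli et al. [13], where a spiked matrix unlocks a tensor that shares one of its factors. Our formula treats all such effects inside one tensor, including those carried by vanishing correlations.

Our lower bound uses the cumulant method of Schramm and Wein [14]. Equivalences between message passing and low-degree estimation for spiked matrices are proved in [17, 18, 19], and conditional cumulants are used in [18]. The association of degree $D$ with overlap $\sqrt{D/p}$ is familiar from the Franz–Parisi criterion [20, 21]. We also use Gaussian cloning [22], subspace accumulation as in tensor Krylov methods [23], and the spanning-tree bound from cluster expansions.

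### 1.2 Organization

Section 2 defines the models and the formula. Section 3 gives the algorithm, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices.

**Notation.** We write $p^*=\prod_lp_l$, $\operatorname{mat}_l$ for the mode-$l$ unfolding, $\times_l$ for the mode product, $\preceq$ for the Loewner order, and $P_V$ for the projector onto $V$. A subspace is identified with a matrix of orthonormal basis vectors. Unless stated otherwise, the constants $c,C$ depend only on $d$, and $L$ denotes a quantity $(r\log p^*)^C$. All three may change from line to line.

## 2 Model and Problem Formulation

Every tensor (1) can be written as $\mathcal S\times_1U_1\cdots\times_dU_d$ with orthonormal $U_l\in\mathbb R^{p_l\times r}$. The core $\mathcal S\in\mathbb R^{r\times\cdots\times r}$ records the weights and the inner products between factors. We allow an arbitrary core, so $r$ is only an upper bound on the multilinear rank.

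For an integer budget $D\ge1$, set $\delta_l=\sqrt{D/p_l}$ and
$$\mathfrak C_D(\mathcal S)=\Big\{\mathcal S\times_1U_1\cdots\times_dU_d:\ \|U_l^\top U_l-I\|\le\tfrac12\sqrt{\delta_l}\ \text{ for all }l\Big\}.$$
This class consists of the rotations of a single tensor, with a slight distortion allowed. The following assumption is in force throughout.

**Assumption 2.1.** $r\le c\sqrt{p_{\min}}$ and $D\le c\,p_{\min}$ for a sufficiently small $c$.

**Tensor Decomposition.** We observe $\mathcal Y=\mathcal T+\mathcal E$, where $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma$ is known.

**Tensor-on-Tensor Regression.** We observe $n$ independent pairs $(\mathcal X_i,\mathcal Y_i)$ with $\mathcal Y_i=\langle\mathcal X_i,\mathcal T\rangle_{\rm in}+\mathcal E_i$. The contraction is over the first $d_{\rm in}\le d$ modes, and $\mathcal X_i$ is standard Gaussian. The noise is centered Gaussian and independent of $\mathcal X_i$. Its covariance $\Sigma$ is unknown and satisfies $\frac34\sigma^2I\preceq\Sigma\preceq\sigma^2I$.

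For a noise level $s>0$ and a tuple $M=(M_1,\dots,M_d)$ of positive semidefinite $r\times r$ matrices, let
$$\Gamma_l^s(M)=\frac1{s^2p_l}\operatorname{mat}_l(\mathcal S)\Big(\bigotimes_{k\ne l}M_k\Big)\operatorname{mat}_l(\mathcal S)^\top .$$
Let $\phi(H)=I-(I+H)^{-1}$, applied to tuples coordinatewise.

**Definition 2.2 (Seeded state evolution).** Starting from $H=0$, iterate
$$H_l\leftarrow\delta_lI+\Gamma_l^s(\phi(H)),\qquad l\in[d].\tag{2}$$
Let $H^*$ be the limit, put $M^*=\phi(H^*)$, and define
$$\mathsf R_D(\mathcal S;s)=\|\mathcal S\|_{\rm F}^2-\langle\mathcal S,\ \mathcal S\times_1M_1^*\cdots\times_dM_d^*\rangle .$$

The matrix $H_l$ is the signal-to-noise ratio accumulated about $U_l$, and $\phi(H_l)$ is the corresponding squared overlap. The map in (2) is bounded and monotone in the Loewner order, so the limit exists.

Call $H\succeq0$ a *supersolution* if $H_l\succeq\delta_lI+\Gamma^s_l(\phi(H))$ for all $l$. By induction, every supersolution dominates $H^*$. In particular, $\mathsf R_D$ is nondecreasing in $s$. Diagonalizing the $M_l^*$ also gives
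$$\max_l\,\langle\mathcal S,\mathcal S\times_l(I-M_l^*)\rangle\ \le\ \mathsf R_D(\mathcal S;s)\ \le\ \sum_l\langle\mathcal S,\mathcal S\times_l(I-M_l^*)\rangle.\tag{3}$$

## 3 Method

### 3.1 Independent Copies

The algorithm works with independent noisy copies of $\mathcal T$. Let $\operatorname{gw}(\mathcal K)=\mathbb E\sup_{Q\in\mathcal K}\langle\mathcal G,Q\rangle$ denote the Gaussian width, where $\mathcal G$ is standard Gaussian.

**Assumption 3.1.** Each copy has the form $\mathcal T+\mathcal Z$. For every compact symmetric subset $\mathcal K$ of the Frobenius unit ball and every $1\le\zeta\le p_{\max}$,
$$\mathbb P\Big\{\sup_{Q\in\mathcal K}\langle\mathcal Z,Q\rangle>\nu\big(\operatorname{gw}(\mathcal K)+\sqrt\zeta\big)\Big\}\le e^{-\zeta}.$$

Appendix B constructs such copies in both models.

### 3.2 The Spectral Step

Given three copies $B_1,B_2,B_3$ of a $p\times q$ matrix $B$, the *spectral step* returns a subspace of $\mathbb R^p$ of dimension at most $r$.

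- If $p\le q$, it returns the span of the eigenvectors of $B_1B_2^\top+B_2B_1^\top$ for the $r$ largest eigenvalues.
- If $q<p$, let $\widehat W$ contain the eigenvectors of $B_1^\top B_2+B_2^\top B_1$ for the $\min(r,q)$ largest eigenvalues. The step returns the column space of $B_3\widehat W$.

### 3.3 Partial Contraction Iteration

Spectral initialization contracts no modes, and a tangent-space update contracts all modes but one. Our algorithm also uses every intermediate choice. It keeps every direction it finds, even one that is mostly noise.

**Algorithm 1.** *Input:* copies of $\mathcal T$, a rank bound $r$, a budget $D$, and a number of rounds $K$. Every step uses fresh copies.

1. Set $V_l=\{0\}$ for all $l$.
2. Repeat $K$ times:
   - For each mode $l$ and each $J\subseteq[d]\setminus\{l\}$, apply the spectral step to $B=\operatorname{mat}_l(\mathcal T\times_{k\in J}V_k^\top)$, skipping empty matrices. If $D>1$ and $|J|\le d-3$, use the sum-of-squares step of Lemma C.2 instead.
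   - Add to each $V_l$ all the subspaces returned for mode $l$.
3. Output the projection $\widehat{\mathcal T}$ of one more copy onto $V_1\otimes\cdots\otimes V_d$.

## 4 Theoretical Analysis

### 4.1 Matching Upper and Lower Bounds

**Theorem 4.1 (The formula is attainable).** *Suppose that Assumption 3.1 holds and that either $D=1$ or $p_1=\cdots=p_d$. With $K=\lceil r\log_2p^*\rceil+1$, Algorithm 1 uses at most $L$ copies and time $(p^*)^{CD}$. For every core $\mathcal S$ and every $\mathcal T\in\mathfrak C_D(\mathcal S)$, with probability at least $1-(p^*)^{-10}$,*
$$\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}^2\le C\,\mathsf R_D(\mathcal S;L\nu)+L^2\nu^2 .$$

**Theorem 4.2 (Low-degree lower bound).** *In tensor decomposition, for every core $\mathcal S$ and every estimator $f$ whose entries are polynomials of degree at most $D$,*
$$\sup_{\mathcal T\in\mathfrak C_D(\mathcal S)}\mathbb E\|f(\mathcal Y)-\mathcal T\|_{\rm F}^2\ \ge\ \frac12\,\mathsf R_D\Big(\mathcal S;\frac{\sigma}{Cr^d}\Big).$$

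The polynomial in Theorem 4.2 may depend on $\mathcal S$, whereas Algorithm 1 does not know $\mathcal S$. Both theorems are unconditional. Reading Theorem 4.2 as a lower bound on running time relies on the usual low-degree heuristic.

*Remark 4.3.* Let $p_l=p$. For one spike of weight $\lambda$, the risk $\mathsf R_D$ drops from order $\lambda^2$ to order $s^2p$ at $\lambda\asymp s\,p^{d/4}D^{-(d-2)/4}$, which is the known tradeoff. For a general core and $D\asymp p$, we have $cI\preceq M_l^*\preceq I$. Then $\mathsf R_D\asymp\sum_{l,i}\min\{\sigma_i^2(\operatorname{mat}_l\mathcal S),\,s^2p\}$, where $\sigma_i$ denotes a singular value. At smaller budgets the singular values of the unfoldings no longer determine the risk.

### 4.2 Implications in Statistics and Machine Learning

In the next two corollaries, the upper bounds assume that $D=1$ or that the dimensions are equal. They are attained in time $(p^*)^{CD}$, apart from time polynomial in $n$ spent on the data. They hold with probability at least $1-(p^*)^{-9}$ for each $\mathcal T\in\mathfrak C_D(\mathcal S)$.

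**Corollary 4.4 (Tensor decomposition).** *The squared error $C\,\mathsf R_D(\mathcal S;L\sigma)+L^2\sigma^2$ is attainable. This matches Theorem 4.2.*

**Corollary 4.5 (Tensor-on-tensor regression).** *Suppose that $n\ge L(\sqrt{p^*}+p_{\max})$ and $\|\mathcal S\|_{\rm F}\le\sigma(p^*)^{10}$. Then the squared error*
$$C\,\mathsf R_D\big(\mathcal S;L\sigma/\sqrt n\big)+L^2\sigma^2/n$$
*is attainable. Every polynomial $f$ of degree at most $D$ in the covariates and responses satisfies*
$$\sup_{\mathcal T\in\mathfrak C_D(\mathcal S),\ \Sigma}\mathbb E\|f-\mathcal T\|_{\rm F}^2\ge\frac12\,\mathsf R_D\Big(\mathcal S;\frac{\sigma}{Cr^d\sqrt n}\Big).$$

For CP tensors we obtain explicit thresholds without logarithmic losses.

**Corollary 4.6 (Coherence lowers the threshold).** *Consider the decomposition of (1) with $p_l=p$ and core $\mathcal S$. Suppose that the Gram matrix of the factors in each mode is at least $\gamma I$. Constants here depend on $(d,r,\gamma)$.*

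*(i) Suppose that $\eta\ge p^{-1/4}$, that $|\langle u_{l,1},u_{l,j}\rangle|\ge\gamma\eta$ for all $l$ and $j$, and that $\lambda_1\ge C\sigma p^{d/4}$. Put $\lambda_\star=\sigma\sqrt p/\eta^{d-2}$. With probability at least $1-Ce^{-p}$, four rounds of Algorithm 1 with $D=1$ give*
$$\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}^2\le C\sigma^2p+C\sum_j\lambda_j^2\,\mathbf 1\{\lambda_j<C\lambda_\star\}.$$
*If also $\lambda_r\ge C'\lambda_\star$, then on this event a polynomial-time step succeeds with probability at least $0.9$ in finding the columns of each factor matrix, up to order and sign, with error $C\sigma\sqrt p/\lambda_r$.*

*(ii) Put $\theta=\max\{\eta,(D/p)^{1/4}\}$. However large the other weights are, every $f$ of degree at most $D$ satisfies*
$$\sup_{\mathcal T\in\mathfrak C_D(\mathcal S)}\mathbb E\|f(\mathcal Y)-\mathcal T\|_{\rm F}^2\ge c\sum_j\lambda_j^2\,\mathbf 1\big\{\lambda_j\le c\,\sigma\sqrt p/\theta^{d-2}\big\}.$$

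At constant coherence, only the strongest component must exceed $\sigma p^{d/4}$. The others need only the statistical scale $\sigma\sqrt p$. This applies to the Gram matrices $\rho^{|i-j|}$ used in the simulations of [1], for any fixed $0<\rho<1$.

The last corollary shows why weakly informative directions must be kept.

**Corollary 4.7 (A term below the statistical scale can unlock another).** *Let $d=3$, $p_l=p$, $s=p^{o(1)}$, $D=p^{o(1)}$, and*
$$\mathcal S=p\,(e_1^{\otimes3}+e_2^{\otimes3})+p^{0.6}e_3^{\otimes3}+\beta\,e_3\otimes e_1\otimes e_2 .$$
*For large $p$, we have $\mathsf R_D(\mathcal S;s)\ge p^{1.2}/2$ if $\beta=0$, and $\mathsf R_D(\mathcal S;s)\le Cs^2p$ if $\beta=p^{0.45}$.*

## 5 Discussion and Future Extensions

For estimating a low-rank tensor, a computational budget $D$ is worth the same as observing each factor at signal-to-noise ratio $\sqrt{D/p}$. The core enters through the way state evolution propagates that information.

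Several questions remain open. The factor $L$ is polynomial in $r$, so the general results are tight only for ranks $p^{o(1)}$. For $D>1$, the upper bound assumes equal dimensions because the certificate taken from [6] does. In regression we have not treated $n\ll\sqrt{p^*}$, and the lower bound uses the freedom in the noise covariance.

# Appendices

Rotating the modes of $\mathcal S$ changes neither $\mathfrak C_D$ nor $\mathsf R_D$. When convenient, we therefore take $H_l^*$ diagonal with entries $h_{l,a}\ge\delta_l$, and write
$$m_{l,a}=\frac{h_{l,a}}{1+h_{l,a}}\ge\frac{\delta_l}2,\qquad v_{l,a}=1-m_{l,a},\qquad E_{\mathbf a}=\mathcal S_{\mathbf a}^2\prod_lm_{l,a_l}\quad(\mathbf a\in[r]^d).$$
Then $\mathsf R_D=\sum_{\mathbf a}\mathcal S_{\mathbf a}^2(1-\prod_lm_{l,a_l})$. The diagonal entries of the fixed-point equation give
$$\sum_{\mathbf a:\,a_l=a}E_{\mathbf a}\le s^2p_l\,h_{l,a}m_{l,a}=s^2p_l\,m_{l,a}^2/v_{l,a}.\tag{4}$$

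## A Proof of Main Theorems

### Proof of Theorem 4.1

By the polar decomposition of $U_l$ and Lemma C.3, it suffices to treat orthonormal $U_l$.

We apply Assumption 3.1 at most $L$ times with $\zeta=C\log p^*$, each time conditionally on the other copies, and work on the event that all these bounds hold. A linear map of norm at most one does not increase Gaussian width. Suppose an $a\times b$ matrix $Z$ is the image of a noise tensor under such a map, chosen independently of that tensor. Then
$$\|Z\|\le\nu(\sqrt a+\sqrt b+\sqrt\zeta)\le\bar\nu\sqrt{\max(a,b)},\qquad\bar\nu=3\nu\sqrt\zeta .\tag{5}$$

*Step 1 (One round).* Let $V_l$ and $V_l^+$ be the subspaces before and after a round. Their dimensions are at most $2^drK\le L$. Put $M_l=U_l^\top P_{V_l}U_l$, and define $M_l^+$ in the same way.

For the matrix $B$ associated with $(l,J)$ and every unit vector $x\perp V_l^+$, we claim that
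$$\|B^\top x\|^2\prod_{k\notin J\cup\{l\}}\delta_k\ \le\ s_0^2\,p_l\big(\delta_l+1-\|U_l^\top x\|^2\big),\qquad s_0=L\nu.\tag{6}$$
The matrix $B$ has at most $L\prod_{k\notin J\cup\{l\}}p_k$ columns, so for $D=1$ the claim is Lemma C.1(ii). For $D>1$ it follows from Lemma C.1(ii) if $|J|=d-1$, from Lemma C.1(i) if $|J|=d-2$, and from Lemma C.2 otherwise.

Let $N^J_k=M_k$ for $k\in J$ and $N_k^J=\delta_kI$ for $k\notin J$. Then (6) says that $A=\Gamma_l^{s_0}(N^J)$ satisfies
$$x^\top U_l(I+A)U_l^\top x\le1+\delta_l\qquad\text{for all unit }x\perp V_l^+.\tag{7}$$
This condition is convex in $A$, and $A=\delta_lI$ also satisfies it. By multilinearity, $\sum_J\Gamma_l^{s_0}(N^J)=\Gamma_l^{s_0}(M+\delta I)$, where $M+\delta I=(M_k+\delta_kI)_k$. Hence (7) holds for $A=H_l/2$, where
$$H_l=\delta_lI+2^{1-d}\,\Gamma_l^{s_0}(M+\delta I).$$
Condition (7) is equivalent to $\|P_{V_l^+}^\perp U_l(I+A)^{1/2}\|^2\le1+\delta_l$. Therefore
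$$I-M_l^+\preceq(1+\delta_l)(I+H_l/2)^{-1}.\tag{8}$$
With $\widetilde M_l=(M_l+\delta_lI)/(1+\delta_l)$, this reads $\phi(H_l/2)\preceq\widetilde M_l^+$.

*Step 2 (A round with little progress gives a supersolution).* The matrices $\widetilde M_l$ increase from round to round and lie between $I/p_l$ and $I$. Whenever $\widetilde M_l^+\not\preceq2\widetilde M_l$ for some $l$, the product $\prod_l\det\widetilde M_l$ at least doubles. This can happen at most $r\log_2p^*$ times. So in some round $\widetilde M_l^+\preceq2\widetilde M_l$ for every $l$.

In that round,
$$\phi(H_l)\preceq2\phi(H_l/2)\preceq4(M_l+\delta_lI).$$
It follows that $H_l\succeq\delta_lI+8^{1-d}\Gamma_l^{s_0}(\phi(H))$. Thus $H$ is a supersolution at level $s=8^{(d-1)/2}s_0$. By (8),
$$I-M_l^+\preceq4(I+H_l)^{-1}\preceq4(I-M_l^*),$$
and later rounds only decrease the left side.

*Step 3 (The final projection).* By (3), the squared bias is at most
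$$\sum_l\|\mathcal T\times_lP_{V_l}^\perp\|_{\rm F}^2\le4\sum_l\langle\mathcal S,\mathcal S\times_l(I-M_l^*)\rangle\le4d\,\mathsf R_D(\mathcal S;s).$$
The projected noise is orthogonal to the bias. By (5), its squared norm is at most $\bar\nu^2\prod_l\dim V_l\le L^2\nu^2$. ∎

### Proof of Theorem 4.2

Let $s=\sigma/(C_0r^d)$ with $C_0$ large, and write $\mathsf R=\mathsf R_D(\mathcal S;s)$. We reveal side information at the level $H^*$ and show that a polynomial can add little to it.

*Step 1 (Prior).* Let the columns of $U_l$ be
$$u_{l,a}=\mu_{l,a}+\sqrt{v_{l,a}}\,g_{l,a},\qquad\mu_{l,a}=\sqrt{m_{l,a}}\,g'_{l,a},$$
where all $g_{l,a},g'_{l,a}\sim\mathcal N(0,I/p_l)$ are independent. Put $\bar{\mathcal T}=\mathbb E[\mathcal T\mid\mu]$ and $\Delta=\mathcal T-\bar{\mathcal T}$. Then $\mathbb E\|\Delta\|_{\rm F}^2=\mathsf R$.

Let $F(\Delta)=\mathbb E_{\mathcal E}f(\bar{\mathcal T}+\Delta+\mathcal E)-\bar{\mathcal T}$. By Hermite expansion in $\mathcal E$, the risk of $f$ at $\mathcal T$ equals
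$$\Psi=\|F(\Delta)-\Delta\|_{\rm F}^2+\sum_{k=1}^D\frac{\sigma^{2k}}{k!}\|\nabla^kF(\Delta)\|_{\rm F}^2.\tag{9}$$
The rest of the proof uses only that $F$ is a polynomial of degree at most $D$ in $(\bar{\mathcal T},\Delta)$.

*Step 2 (Cumulants).* Let $\mathsf K_N$ be the $N$th cumulant tensor of $\Delta$ given $\mu$, so that $\mathsf K_1=0$. The cumulant expansion, which is exact for polynomials, gives
$$\mathbb E[\langle F(\Delta),\Delta\rangle\mid\mu]=\sum_{k=1}^D\frac1{k!}\big\langle\mathbb E[\nabla^kF(\Delta)\mid\mu],\ \mathsf K_{k+1}\big\rangle .$$
Using $2\langle a,b\rangle\le\sigma^{2k}\|a\|^2+\sigma^{-2k}\|b\|^2$ and Jensen's inequality, we obtain
$$\mathbb E\Psi\ge\mathsf R-\sum_{k=1}^D\frac{\mathbb E\|\mathsf K_{k+1}\|_{\rm F}^2}{\sigma^{2k}k!}.\tag{10}$$

*Step 3 (Diagrams are nearly orthogonal).* Fix $2\le N\le D+1$. Give each node $j\in[N]$ a label $\mathbf a^j\in[r]^d$. A *diagram* $\pi$ consists of one partial matching $\pi_l$ of $[N]$ for each mode $l$. The matching $\pi_l$ may join only nodes whose labels have the same $l$th coordinate.

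Let $T_{l,\pi_l}\in(\mathbb R^{p_l})^{\otimes N}$ be the tensor with a factor $v_{l,a}I/p_l$ on each matched pair and $\mu_{l,a}$ on each unmatched node, where $a$ is the corresponding label coordinate. By Wick's formula, moments are sums over all diagrams, and each term factors over connected components. Hence cumulants are sums over the diagrams whose union is a connected graph on $[N]$:
$$\mathsf K_N=\sum_{\mathbf a^1,\dots,\mathbf a^N}\ \prod_j\mathcal S_{\mathbf a^j}\sum_{\pi\text{ connected}}\ \bigotimes_lT_{l,\pi_l}.$$

Fix the labels, a mode $l$, and a number $e$ of edges. Two matchings with $e$ edges each, whose union has $z$ cycles, give normalized tensors with inner product at most $p_l^{z-e}$ in absolute value. Indeed, each cycle contributes a trace $p_l$, and each path contributes an inner product of unit vectors.

To sum this bound over the second matching, first choose its vertex set, in at most $2^N$ ways. Then match the vertices one pair at a time. At each stage at most one partner closes a cycle. The absolute row sums of the Gram matrix are therefore at most $2^N(1+N/p_l)^e\le3^N$.

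Apply Cauchy–Schwarz over the $r^{dN}$ labelings and the at most $2^{dN}$ choices of edge counts, and use this Gram bound in each mode. Then take expectations, using Hölder's inequality and $\mathbb E\|g'_{l,a}\|^{2N}\le3^N$. The result is
$$\mathbb E\|\mathsf K_N\|_{\rm F}^2\le(18r)^{dN}\sum_{\mathbf a^1,\dots,\mathbf a^N}\ \prod_jE_{\mathbf a^j}\sum_{\pi\text{ connected}}\ \prod_{\text{edges}}\omega_{l,a},\tag{11}$$
where an edge in mode $l$ with label coordinate $a$ has weight
$$\omega_{l,a}=\frac{v_{l,a}^2}{p_lm_{l,a}^2}=\frac1{p_lh_{l,a}^2}.$$

*Step 4 (Spanning trees).* The two terms of the recursion (2) give two bounds on these weights. The seed gives the first, and (4) gives the second:
$$\omega_{l,a}\le\frac1D,\qquad\omega_{l,a}\sum_{\mathbf a:\,a_l=a}E_{\mathbf a}\le s^2v_{l,a}.\tag{12}$$

Every connected diagram contains a spanning tree whose edges are colored by modes. There are $d^{N-1}N^{N-2}$ such trees. By the first bound in (12), summing over the edges outside a given tree contributes at most $(1+1/D)^{dN(N-1)/2}\le e^{dN/2}$.

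Root the tree at node 1 and sum over the labels from the leaves inward. By the second bound in (12), each nonroot node together with its parent edge contributes at most $s^2$. For one child of the root, keep the extra factor $v_{l,a_l^1}\le1-\prod_km_{k,a_k^1}$. Since $E_{\mathbf a^1}\le\mathcal S_{\mathbf a^1}^2$, the sum over the root label is then at most $\mathsf R$.

With $N=k+1\le2k$ and $N^{N-2}/k!\le e^N$, we conclude that
$$\frac{\mathbb E\|\mathsf K_{k+1}\|_{\rm F}^2}{\sigma^{2k}k!}\le\Big(\frac{Cr^{2d}s^2}{\sigma^2}\Big)^k\mathsf R\le4^{-k}\,\mathsf R$$
for large $C_0$. By (10), $\mathbb E\Psi\ge\frac23\mathsf R$.

*Step 5 (Restriction to the class).* Let $\Omega$ be the event that $\|U_l^\top U_l-I\|\le\frac12\sqrt{\delta_l}$ for all $l$ and that all vectors $g_{l,a},g'_{l,a}$ have norm at most 2. Standard Gaussian singular value bounds give $\mathbb P(\Omega^c)\le Cr\exp(-\sqrt{Dp_{\min}}/200)$. Under Assumption 2.1 this is at most $9^{-dD}/16$.

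The function $\Psi$ is a sum of squares of polynomials $G$ of degree at most $dD$ in Gaussian variables. Hypercontractivity [24] gives $\|G\|_4^2\le3^{dD}\|G\|_2^2$, so $\|\Psi\|_2\le3^{dD}\,\mathbb E\Psi$. By Cauchy–Schwarz, $\mathbb E\Psi\mathbf 1_{\Omega^c}\le\frac14\mathbb E\Psi$. Therefore
$$\mathbb E\Psi\mathbf 1_\Omega\ge\mathsf R/2.\tag{13}$$
Since $\mathcal T\in\mathfrak C_D(\mathcal S)$ on $\Omega$, the theorem follows. ∎

## B Proof of Corollaries

### Proof of Corollary 4.4

Draw independent standard Gaussian tensors $\mathcal G_1,\dots,\mathcal G_N$ with average $\bar{\mathcal G}$. The tensors $\mathcal Y+\sigma\sqrt N(\mathcal G_i-\bar{\mathcal G})$ are independent, with mean $\mathcal T$ and covariance $N\sigma^2I$. Gaussian concentration gives Assumption 3.1 with $\nu=\sigma\sqrt{2N}$. Take $N=L$ and apply Theorem 4.1. ∎

### Proof of Corollary 4.5

*Step 1 (Copies).* Given a current estimate $\widehat{\mathcal T}$ and a fresh batch of $n_0\ge\sqrt{p^*}+p_{\max}$ samples, form
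$$\widehat{\mathcal T}+\frac1{n_0}\sum_i\mathcal X_i\otimes\big(\mathcal Y_i-\langle\mathcal X_i,\widehat{\mathcal T}\rangle_{\rm in}\big)=\mathcal T+\mathcal Z .$$
The residuals are Gaussian with covariance $\Sigma'\preceq\varsigma^2I$, where $\varsigma^2=\sigma^2+\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}^2$. Also $\mathcal Z=Q(G,G)-\mathbb EQ(G,G)$ for a bilinear map $Q$ and a standard Gaussian vector $G$.

Let $G'$ be an independent copy of $G$ and let $\Phi$ be convex. Jensen's inequality and the rotation $(G,G')\mapsto(G+G',G-G')/\sqrt2$ give
$$\mathbb E\Phi(\mathcal Z)\le\mathbb E\Phi\big(Q(G,G')+Q(G',G)\big)\le\mathbb E\Phi\big(2Q(G,G')\big).$$
As an input-by-output matrix, $Q(G,G')$ has the law of $n_0^{-1}X^\top X'\Sigma'^{1/2}$. Here $X$ and $X'$ are independent standard Gaussian matrices with $n_0$ rows.

One of these two matrices, call it $\Xi$, has at most $\sqrt{p^*}\le n_0$ columns. Given $\Xi$, the tensor $Q(G,G')$ is Gaussian with covariance at most $\varsigma^2\|\Xi\|^2n_0^{-2}I$. So for $1\le\zeta\le n_0$, the $\zeta$th moment norm of $\sup_{\mathcal K}\langle\mathcal Z,\cdot\rangle$ is at most $C\varsigma(\operatorname{gw}(\mathcal K)+\sqrt\zeta)/\sqrt{n_0}$. Markov's inequality gives Assumption 3.1 with $\nu=C\varsigma/\sqrt{n_0}$.

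*Step 2 (Upper bound).* Start from $\widehat{\mathcal T}=0$ and run Algorithm 1 a total of $C\log p^*$ times, on disjoint batches of equal size. By Theorem 4.1 and Lemma C.4, successive errors $\varepsilon,\varepsilon_+$ satisfy
$$\varepsilon_+^2\le\frac{L(\sqrt{p^*}+p_{\max})}{n}(\sigma^2+\varepsilon^2)\le\frac{\sigma^2+\varepsilon^2}4,$$
provided the factor in the sample size condition is large enough. Thus $\varepsilon\le\sigma$ before the last run. That run has $\nu\le L\sigma/\sqrt n$, which gives the stated error.

*Step 3 (Prior for the lower bound).* Rescale so that $\sigma=1$. Use the prior from the proof of Theorem 4.2 with $\sigma_1=(8n)^{-1/2}$ in place of $\sigma$. On $\Omega$, telescoping each rank-one term and applying Lemma C.4 give
$$\|\Delta\|_{\rm F}^2\le\Big(C\sum_{\mathbf a}|\mathcal S_{\mathbf a}|\max_l\sqrt{v_{l,a_l}}\Big)^2\le Cr^d\,\mathsf R\le\frac C{C_0^2}\le\frac14 .$$

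View $\Delta$ as an input-by-output matrix and choose $\Sigma=I-\Delta^\top\Delta$, which is admissible on $\Omega$. Let $x_i=\operatorname{vec}(\mathcal X_i)$ and $y_i=\operatorname{vec}(\mathcal Y_i-\langle\mathcal X_i,\bar{\mathcal T}\rangle_{\rm in})$. Then $(x_i,y_i)$ is Gaussian with covariance
$$\begin{pmatrix}I&\Delta\\\Delta^\top&I\end{pmatrix}\succeq\tfrac12I .$$

Regard $f$ as a polynomial in $(x,y)$ and put $F=\mathbb Ef-\bar{\mathcal T}$. The covariance of $(\mathcal X_i,\mathcal Y_i)$ is quadratic in $(\bar{\mathcal T},\Delta)$. By Wick's formula, $F$ is therefore a polynomial of degree at most $D$ in $(\bar{\mathcal T},\Delta)$.

*Step 4 (Reduction to white noise).* Split off from $(x,y)$ an independent $\mathcal N(0,I/2)$ summand. Hermite expansion in that summand and Jensen's inequality give, on $\Omega$,
$$\mathbb E\|f-\mathcal T\|_{\rm F}^2\ge\|F-\Delta\|_{\rm F}^2+\sum_{k\ge1}\frac{\|\mathbb E\nabla^{2k}f\|_{\rm F}^2}{4^k(2k)!}.\tag{14}$$

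Fix one output entry of $f$ and let $A=\mathbb E\nabla_x^k\nabla_y^kf$. Then $\|\mathbb E\nabla^{2k}f\|_{\rm F}^2\ge\binom{2k}k\|A\|_{\rm F}^2$. Differentiating in the covariance gives $\partial F/\partial\Delta_{ab}=\sum_i\mathbb E\,\partial_{x_{ia}}\partial_{y_{ib}}f$. Hence for any unit tensor $Q$,
$$\langle\nabla^kF,Q\rangle=\langle A,\ I_n^{\otimes k}\otimes Q\rangle .$$

Since $A$ is symmetric in its $k$ slots for $y$, we may symmetrize the second argument over those slots. The result has squared norm at most
$$\frac1{k!}\sum_{\tau\in S_k}n^{\operatorname{cycles}(\tau)}=\frac{n(n+1)\cdots(n+k-1)}{k!}\le\frac{(2n)^k}{k!}.$$
It follows that $\|\nabla^kF\|_{\rm F}^2/k!\le(2n)^k\|\mathbb E\nabla^{2k}f\|_{\rm F}^2/(2k)!$. Summing over the output entries shows that the right side of (14) is at least the function $\Psi$ of (9) at level $\sigma_1$. Now (13) completes the proof. ∎

### Proof of Corollary 4.6

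By the Schur product theorem, for arbitrary tensors $Q_j$ and any mode $k$,
$$\Big\|\sum_ju_{k,j}\otimes Q_j\Big\|_{\rm F}^2\ge\gamma\sum_j\|Q_j\|_{\rm F}^2.\tag{15}$$

*(i)* Four rounds need a constant number of copies, so $\nu\le C\sigma$. Take $\zeta=p$. We use only Lemma C.1(i) with $q\ge p$, and there (5) holds with $\bar\nu=3\nu$. Let $\epsilon_{l,j}=\|P_{V_l}^\perp u_{l,j}\|$. The choices $J=\emptyset$ and $|J|=d-2$, combined with (15), give
$$\lambda_j\epsilon_{l,j}^+\le C\sigma p^{d/4},\qquad\lambda_j\epsilon_{l,j}^+\prod_{k\in J}\|P_{V_k}u_{k,j}\|\le C\sigma\sqrt p .$$
We apply these bounds round by round.

1. After round 1, $\epsilon_{l,1}\le1/2$.
2. After round 2, $\epsilon_{l,1}\le C\sigma\sqrt p/\lambda_1\le\gamma p^{-1/4}/2\le\gamma\eta/2$. Hence $\|P_{V_l}u_{l,j}\|\ge\gamma\eta/2$ for all $j$.
3. After round 3, $\epsilon_{l,j}\le1/2$ whenever $\lambda_j\ge C\lambda_\star$.
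4. After round 4, $\lambda_j\epsilon_{l,j}\le C\sigma\sqrt p$ for those $j$.

The bias is at most $\sum_{l,j}\lambda_j\epsilon_{l,j}$, and the projected noise is at most $C\sigma\sqrt p$. This proves the error bound.

For the factors we use simultaneous diagonalization. Let $\epsilon=\sigma\sqrt p/\lambda_r$, let $F_l$ be the factor matrices, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Contract modes $3,\dots,d$ of $\widehat{\mathcal T}$ with two independent standard Gaussian tensors, and truncate the second result to rank $r$. This gives estimates $\widehat A,\widehat B$ of $A=F_1\Lambda D_aF_2^\top$ and $B=F_1\Lambda D_bF_2^\top$, with $D_a,D_b$ diagonal.

With probability at least $1-0.1/d$, both errors are at most $C\epsilon\lambda_r$, the diagonal entries have moduli in $[c,C]$, and their ratios are $c$-separated. Writing $\dagger$ for the pseudoinverse, $AB^\dagger=F_1D_aD_b^{-1}F_1^\dagger$ is then bounded, and
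$$\widehat A\widehat B^\dagger-AB^\dagger=(\widehat A-A)\widehat B^\dagger+AB^\dagger\big\{(B-\widehat B)\widehat B^\dagger+\widehat B\widehat B^\dagger-BB^\dagger\big\}$$
has norm at most $C\epsilon$. The eigenvectors for the $r$ eigenvalues of largest modulus thus estimate the columns of $F_1$ within $C\epsilon$. The other modes are treated in the same way.

*(ii)* Write $\mathcal S=\sum_j\lambda_jw_{1,j}\otimes\cdots\otimes w_{d,j}$, where the $w_{l,j}\in\mathbb R^r$ have the same inner products as the factors. Let $s=\sigma/(C_0r^d)$. Call $j$ *weak* if $\lambda_j\le c\sigma\sqrt p\,\theta^{2-d}$, and let $P_l$ project onto the span of the remaining $w_{l,j}$.

Take $H_l=hP_l+2\theta^2I$, so that $\phi(H_l)\preceq P_l+2\theta^2I$. For weak $j$ we have $\|P_lw_{l,j}\|^2\le r\eta^2/\gamma$, and hence $w_{l,j}^\top\phi(H_l)w_{l,j}\le C\theta^2$. A positive semidefinite $r\times r$ matrix is at most $r$ times its diagonal, so
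$$\Gamma_l^s(\phi(H))\preceq\frac r{s^2p}\sum_j\lambda_j^2\prod_{k\ne l}\big(w_{k,j}^\top\phi(H_k)w_{k,j}\big)\,w_{l,j}w_{l,j}^\top\preceq hP_l+\theta^2I$$
for large $h$ and small $c$. Since $\delta_l\le\theta^2$, the tuple $H$ is a supersolution. Thus $I-M_1^*\succeq P_1^\perp/3$.

For weak $j$ we also have $\|P_1^\perp w_{1,j}\|^2\ge\gamma$. By (3) and (15), $\mathsf R_D(\mathcal S;s)\ge\frac{\gamma^2}3\sum_{j\text{ weak}}\lambda_j^2$. Apply Theorem 4.2. ∎

### Proof of Corollary 4.7

No two nonzero entries of $\mathcal S$ agree in two indices, so all iterates of (2) are diagonal.

If $\beta=0$, take $h_{l,3}=2\delta_l$ and take the other diagonal entries large. This is a supersolution because $p^{1.2}\delta_l/(s^2p)\to0$. It gives the first claim.

Now let $\beta=p^{0.45}$. For an entry $\mathbf a$, let $m_-$ and $m_+$ be the smallest and largest of its three values $m_{l,a_l}$. Applying (4) in the mode of $m_-$ gives
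$$\mathcal S_{\mathbf a}^2(1-m_-)\,m_+\le s^2p.\tag{16}$$
Since $m_+\ge p^{-1/2}/2$, the two entries of size $p$ have $m_-\to1$. Therefore $h_{1,3}\ge\beta^2/(4s^2p)=p^{-0.1+o(1)}$. Now (16) gives $m_-\to1$ for the entry $(3,3,3)$ as well. So every $m_{l,a}$ tends to 1, and (16) yields $\mathsf R_D\le Cs^2p$. ∎

## C Proof of Lemmas

**Lemma C.1 (Spectral step).** *Let the columns of $B\in\mathbb R^{p\times q}$ lie in the range of an orthonormal $U\in\mathbb R^{p\times r}$, with $r\le\sqrt p$. Assume the bounds (5). Every unit vector $x$ orthogonal to the output of the spectral step satisfies:*

*(i) $\|B^\top x\|^2\le9\bar\nu^2\sqrt{pq}$, if $p\le q$;*

*(ii) $\|B^\top x\|^2\le11\bar\nu^2p\sqrt q\,\big(p^{-1/2}+1-\|U^\top x\|^2\big)$, for all $q\ge1$.*

*Part (i) uses only $\operatorname{rank}B\le r$.*

*Proof.* Write $B_i=B+Z_i$. Suppose first that $p\le q$. Let $W$ be an orthonormal basis of the row space of $B$, and put $\bar Z=(Z_1+Z_2)/2$ and $\widetilde B=(B+\bar Z)W$. Then
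$$\tfrac12(B_1B_2^\top+B_2B_1^\top)=\widetilde B\widetilde B^\top+E,\qquad E=\tfrac12(Z_1Z_2^\top+Z_2Z_1^\top)-\bar ZWW^\top\bar Z^\top .$$
If $W_2$ is an orthonormal basis of the row space of $Z_2$, then $\|Z_1Z_2^\top\|\le\|Z_1W_2\|\,\|Z_2\|\le\bar\nu^2\sqrt{pq}$. Also $\|\bar ZW\|\le\bar\nu\sqrt p$. Hence $\|E\|\le2\bar\nu^2\sqrt{pq}$.

Since $\widetilde B$ has rank at most $r$, Weyl's inequality gives $\|\widetilde B^\top x\|^2\le2\|E\|$. Thus $\|B^\top x\|\le2\bar\nu(pq)^{1/4}+\bar\nu\sqrt p$. This proves (i), which implies (ii) in this case.

If $q<p$, apply (i) to $B^\top$ to get $\|B(I-\widehat W\widehat W^\top)\|^2\le9\bar\nu^2\sqrt{pq}$. Since $x^\top B_3\widehat W=0$,
$$\|x^\top B\widehat W\|\le\|U^\top Z_3\widehat W\|+\|Z_3\widehat W\|\sqrt{1-\|U^\top x\|^2}.$$
Therefore $\|B^\top x\|^2\le\bar\nu^2\{9\sqrt{pq}+2r+2p(1-\|U^\top x\|^2)\}$, which gives (ii). ∎

**Lemma C.2 (Sum-of-squares step).** *Let $p_l=p$ and $\delta=\sqrt{D/p}$. Let $B$ be a matrix in Algorithm 1 with $j=d-|J|\ge3$. Using $L$ copies and time $p^{CD}$, one can compute a subspace of dimension at most $r$ such that, on the event in the proof of Theorem 4.1,*
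$$\|B^\top x\|^2\le L^2\nu^2p\,\delta^{2-j}$$
*for all unit $x$ orthogonal to it.*

*Proof.* Put $\tau=\sqrt p\,\delta^{1-j/2}\ge\sqrt p$.

*Step 1 (A convex relaxation).* Let $\mathcal K$ be the set of tensors $\widetilde{\mathbb E}[x_1\otimes\cdots\otimes x_j]$, where $\widetilde{\mathbb E}$ ranges over pseudo-expectations of degree $2jD$ on the unit sphere in the variables $x=(x_1,\dots,x_j)\in\mathbb R^{jp}$. Linear optimization over $\mathcal K$ is a semidefinite program of size $p^{CD}$.

The set $\mathcal K$ is symmetric and contains every rank-one tensor of norm $j^{-j/2}$. Each unfolding of an element of $\mathcal K$ has nuclear norm at most 1. This is because it is an off-diagonal block of a positive semidefinite matrix whose two diagonal blocks have trace at most 1.

We use Theorem 1.2 of [6]. For an order-$j$ tensor $A$ on $\mathbb R^N$ with independent random signs and an even $q$ with $j\le q\le N$, it states that the degree-$q$ relaxation $\sup\widetilde{\mathbb E}\langle A,x^{\otimes j}\rangle$ is at most $(\log N)^C\sqrt N\,(N/q)^{j/4-1/2}$ with high probability.

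Take $N=jp$ and $q=2jD$. The value of the relaxation is convex and 1-Lipschitz in $A$, so Talagrand's concentration inequality gives the same bound for its mean. By Jensen's inequality, the mean does not increase when all entries outside the block of $x_1\otimes\cdots\otimes x_j$ are set to zero. By the contraction principle, replacing signs with Gaussians costs a factor $C\sqrt{\log p}$. Hence $\operatorname{gw}(\mathcal K)\le L\tau$.

*Step 2 (Greedy reduction).* The tensor $\mathcal T\times_{k\in J}V_k^\top$ has at most $L$ slices of order $j$, each of multilinear rank at most $r$. Fix a slice $\mathcal B$ and a mode $k\notin J\cup\{l\}$. Lemma C.1(i) provides a subspace $V$ for which $\mathcal B_\perp=\mathcal B\times_kP_V^\perp$ has norm at most $L\nu p^{j/4}$.

Let $\beta=(jr)^{-j/2}$, and let $Q\in\mathcal K$ maximize the inner product with a fresh copy of $\mathcal B_\perp$. Some entry of an orthogonal Tucker core of $\mathcal B_\perp$ has modulus at least $r^{-j/2}\|\mathcal B_\perp\|_{\rm F}$. Therefore
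$$\langle\mathcal B_\perp,Q\rangle\ge\beta\|\mathcal B_\perp\|_{\rm F}-2\nu\big(\operatorname{gw}(\mathcal K)+\sqrt\zeta\big).$$
The right side is at least $\frac\beta2\|\mathcal B_\perp\|_{\rm F}$ unless $\|\mathcal B_\perp\|_{\rm F}\le L\nu\tau$ already.

Add to $V$ the leading $\lceil16/\beta^2\rceil$ left singular vectors of $\operatorname{mat}_k(Q)$. By the nuclear norm bound, the rest of $Q$ has Frobenius norm at most $\beta/4$. The enlarged subspace thus captures a fraction at least $\beta^2/16$ of $\|\mathcal B_\perp\|_{\rm F}^2$. After $C\beta^{-2}\log p$ repetitions, $\|\mathcal B_\perp\|_{\rm F}\le L\nu\tau$.

*Step 3 (Compression).* Let $V_k'$ be the sum of these subspaces over all slices, so that $\dim V_k'\le L$. Contract each mode $k\notin J\cup\{l\}$ of $B$ with $V_k'$. This gives a matrix $B'$ with at most $L$ columns. Return the output of the spectral step on $B'$.

For unit $x$ orthogonal to this output, Lemma C.1(ii) and Step 2 give
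$$\|B^\top x\|^2\le\|B'^\top x\|^2+\sum_{\mathcal B,\,k}\|\mathcal B\times_kP_{V_k'}^\perp\|_{\rm F}^2\le L^2\nu^2\tau^2.\qquad∎$$

**Lemma C.3 (Stability of the formula).** *Let $R_l\succ0$ satisfy $\|R_l^2-I\|\le\frac12\sqrt{\delta_l}$, and let $\mathcal S'=\mathcal S\times_1R_1\cdots\times_dR_d$. Then $\mathsf R_D(\mathcal S';s)\le C\,\mathsf R_D(\mathcal S;Cs)$.*

*Proof.* Let $H'$ be the limit of (2) for $\mathcal S'$ at level $s$. Put $M'=\phi(H')$, $N_l=R_lM_l'R_l$ and $H_l=2R_l^{-1}H_l'R_l^{-1}$. With $\Gamma$ defined by $\mathcal S$,
$$H_l=2\delta_lR_l^{-2}+2\Gamma_l^s(N)\succeq\delta_lI+\Gamma_l^s(N).$$
Since $I\succeq R_l^2/2$, $\|R_l^{-1}-R_l\|^2\le\delta_l/2$ and $N_l\succeq\delta_lI/4$,
$$\phi(H_l)=(I+H_l^{-1})^{-1}\preceq2R_l^{-1}M_l'R_l^{-1}\preceq4N_l+2\delta_lI\preceq12N_l .$$
So $H$ is a supersolution for $\mathcal S$ at level $12^{(d-1)/2}s$. Let $M^*$ correspond to that level. From $I+H_l\preceq2R_l^{-1}(I+H_l')R_l^{-1}$ we obtain
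$$R_l(I-M_l')R_l\preceq2(I+H_l)^{-1}\preceq2(I-M_l^*).$$
The lemma follows from (3) and $R_k^2\preceq\frac32I$. ∎

**Lemma C.4 (Uniform bound).** *For every core, $\mathsf R_D(\mathcal S;s)\le Cr^ds^2(\sqrt{p^*}+p_{\max})$.*

*Proof.* Fix an entry $\mathbf a$. Abbreviate $m_l=m_{l,a_l}$ and $v_l=v_{l,a_l}$, and order the modes so that $m_1\le\cdots\le m_d$. The entry contributes at most $d\,\mathcal S_{\mathbf a}^2v_1$ to $\mathsf R_D$.

If $m_2\ge1/2$, then (4) in mode 1 gives $\mathcal S_{\mathbf a}^2v_1\le2^{d-1}s^2p_1$.

Otherwise $v_1,v_2\ge1/2$. The geometric mean of (4) in modes 1 and 2 gives $E_{\mathbf a}\le2s^2\sqrt{p_1p_2}\,m_1m_2$. Since $m_k\ge p_k^{-1/2}/2$, we obtain $\mathcal S_{\mathbf a}^2\le2^{d-1}s^2\sqrt{p^*}$.

Summing over the $r^d$ entries completes the proof. ∎
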